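# The Value of One More State in Finite State Gambling

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $K$-state complexity $H^K(x)$ of an infinite binary sequence $x$ determines the best capital growth rate, $1-H^K(x)$, of deterministic $K$-state gamblers. It is nonincreasing in $K$, and we show that little more can be said about its dependence on $K$. For every large $K$ there is a sequence on which $K$ states earn at least $1/2000$ bit per bet, while no machine with $K-1$ states earns more than $K^{-1/72}$. For every fixed $\epsilon\in(0,1)$ and every large $K$ there is a sequence on which $K$ states earn at least $1-\epsilon$, while $(1-\epsilon)K$ states earn at most $\epsilon$. Consequently, every nonincreasing function with values in $[0,1]$ is the complexity profile of some sequence for all large $K$, up to $\epsilon$ in value and a factor $1-\epsilon$ in $K$. If the function falls by at most $1/2000$ of its initial value, it is realized at every large $K$ to within $K^{-1/72}$.

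**Index Terms**—Gambling, finite state complexity, state hierarchy, random permutations, prediction.

## I. INTRODUCTION

The complexity of an individual sequence can be measured by what a gambler with limited memory can win on it. In the model of Feder [1], a machine reads a binary sequence and stakes, at even odds, a fraction $b_{i+1}$ of its capital on $x_{i+1}=0$ and the rest on $x_{i+1}=1$, where

$$b_{i+1}=f(s_i,x_i),\qquad s_{i+1}=g(s_i,x_i),\qquad x_0=0. \tag{1}$$

For given $g$ and $s_0$, the best $f$ multiplies the capital by $2^{n(1-H_g(x_1^n))}$. Here $H_g$ is the empirical conditional entropy of $x_{i+1}$ given $(s_i,x_i)$. Let $H^K(x_1^n)$ be its minimum over all machines with at most $K$ states and all initial states, and put

$$H^K(x)=\limsup_{n\to\infty}H^K(x_1^n). \tag{2}$$

The only fact about the *profile* $K\mapsto H^K(x)$ used in [1] is that it does not increase. This fact gives the limit that defines the finite state complexity, and it supplies the number of states $K(\epsilon)$ in [1, Theorem 5].

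One might expect a stronger, quantitative law. A machine with $K$ states holds about $K\log K$ bits of structure, and its last state accounts for a fraction of order $1/K$ of them. Moreover, the smaller machine in the comparison may be redesigned from scratch, with full knowledge of the sequence. This suggests that $H^{K-1}(x)-H^K(x)$ should be uniformly small when $K$ is large.

We show that this is false. For all large $K$ we construct a sequence with

$$H^K(x)\le 1-\tfrac1{2000},\qquad H^{K-1}(x)\ge 1-K^{-1/72}. \tag{3}$$

For fixed $\epsilon$ and all large $K$, a second construction gives

$$H^K(x)\le\epsilon,\qquad H^{\lfloor(1-\epsilon)K\rfloor}(x)\ge1-\epsilon. \tag{4}$$

We then combine such sequences to approximate a prescribed profile.

The closest earlier results that we know concern periodic sequences in repeated games. Neyman [2] showed that a random sequence of period $p$ cannot be predicted with $K$ states when $K\log K=o(p)$. Gossner and Hernández [3] showed that it can be predicted almost perfectly when $K\log K$ is a large multiple of $p$. These results locate the passage from almost no gain to almost full gain within a multiplicative range of $K$, and the range widens as the tolerance shrinks. Generators of the Nisan–Zuckerman type [4] also need a large ratio between the numbers of states of the source and the observer. In (4) the ratio is arbitrarily close to one, and in (3) the difference is a single state.

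Other hierarchies are known for transducer descriptions of finite strings [5] and for the number of heads of a gambler [6], [7]. They do not compare growth rates at nearby numbers of states. Our profile theorem is a finite state counterpart of the theorem of Vereshchagin and Vitányi [8] that Kolmogorov's structure function can take every admissible shape.

The proofs borrow three devices: a threshold on posterior probabilities, as in Raz's memory lower bounds [9]; the second moment calculation of the leftover hash lemma [10]; and the use of a successful adversary to compress a random permutation, as in Gennaro and Trevisan [11].

Section II collects two tools. Sections III and IV prove (3) and (4), Section V treats general profiles, and Section VI concludes.

## II. PRELIMINARIES

Logarithms are to base 2, and $h$ is the binary entropy function. We write $su$ for the state reached from $s$ on reading the word $u$. The *gain* on a word is the logarithm of the factor by which the capital is multiplied. The *loss* is the length of the word minus the gain.

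### A. From Sources to Individual Sequences

Our sources emit words $U_0,U_1,\ldots$ of bounded length. Given the past, the law of $U_t$ depends only on the state $Q_t$ of a fixed machine, and $Q_{t+1}=Q_tU_t$. Let $S_t$ be the state of a competing machine just before it reads $U_t$.

The pair $(S_t,Q_t)$ is a finite Markov chain. Almost surely it enters a closed communicating class, and the empirical frequencies converge to those of the stationary chain on that class. Hence $H_g$ converges, and one minus its limit equals

$$\max_f\ \frac{E[\text{gain on }U_0]}{E|U_0|}, \tag{5}$$

computed in this stationary chain.

There are finitely many machines with at most $K$ states, so almost every output of the source has this property for all of them at once. To obtain a sequence that is hard for all competitors of a given size, it therefore suffices to bound (5) for each competitor and each stationary law.

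### B. Random Permutations

Fix integers $a\ge2$ and $k\ge1$, and take $a$ independent uniform permutations of $N$ points. Let $P$ be the Markov operator that applies one of them at random, either to single points or to ordered pairs of distinct points. Let $\|\cdot\|_0$ be the $\ell^2$ operator norm on functions of mean zero.

By Bordenave and Collins [12, Theorems 3 and 5], $\|P^k\|_0$ converges in probability, as $N\to\infty$, to the norm of the corresponding convolution operator on the free group. By Haagerup's inequality [13], convolution by a function supported on words of length $k$ has norm at most $k+1$ times the $\ell^2$ norm of that function. Thus, with probability tending to one,

$$\|P^k\|_0\le(k+1)a^{-k/2}+o(1). \tag{6}$$

## III. GAMBLING WITH ONE STATE MISSING

**Theorem 1:** For every sufficiently large $K$ there is a binary sequence $y$ such that

$$H^K(y)\le1-\tfrac1{2000},\qquad \lim_{n\to\infty}H^{K-1}(y_1^n)\ge1-K^{-1/72}.$$

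The source will be driven by a machine in which each letter permutes the $K$ states. We show that a smaller machine almost never knows the state of the source, and then that it cannot win without this knowledge.

### A. The Source

Put

$$L=\lceil5\log K\rceil,\qquad \Lambda=K^{1/72},\qquad\delta=1/15.$$

Let $\mathcal B$ be the set of words in $\{0,1\}^L$ of weight at most $0.47L$. Define a probability density with respect to the uniform law on $\{0,1\}^L$ by

$$F(e)=\delta+(1-\delta)\,2^L\,\mathbf 1_{\mathcal B}(e)/|\mathcal B|.$$

Since $|\mathcal B|=2^{Lh(0.47)-o(L)}$ and $5(1-h(0.47))<0.013<1/72$, we have $\delta\le F\le\Lambda$ for large $K$.

Give each state $q$ of a $K$-state machine a label $\ell(q)\in\{0,1\}$, which is its guess of the next letter. For $w\in\{0,1\}^L$, let $e(q,w)$ be the error pattern whose $i$th bit is $w_i\oplus\ell(qw_1\cdots w_{i-1})$. The map $w\mapsto e(q,w)$ is a bijection, so $\varphi(q,w)=F(e(q,w))$ is a density in $w$.

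**Lemma 1:** For large $K$ there is a labeled $K$-state machine, in which both letters act as permutations, with the following properties. Here $v$ and $w$ are uniform on $\{0,1\}^L$.

1. For all $q\ne q'$ and $r\ne r'$,
$$\big|K(K-1)\Pr\{qv=r,\ q'v=r'\}-1\big|\le K^{-1/6}. \tag{7}$$
2. $E_w\big(K^{-1}\sum_q\varphi(q,w)-1\big)^2\le K^{-1/2}$.
3. Some state $q_*$ is fixed by the letter 0.

*Proof:* Choose the two permutations and the labels independently and uniformly.

By (6), the walk on pairs satisfies $\|P^{200}\|_0\le2^{-92}$ with probability tending to one. Then $\|P^L\|_0=O(K^{-2.3})$, so the left side of (7) is $O(K^{-0.3})$.

The quantity in 2) is the average of $(\varphi(q,w)-1)(\varphi(q',w)-1)$ over independent uniform $q,q',w$. Expose the two paths from $q$ and $q'$ one transition at a time. The $2L$ states whose labels are consulted are distinct except with probability $O(L^2/K)$. When they are distinct, the two error patterns are independent and uniform, and the product has mean zero. The expectation of the quantity is therefore $O(\Lambda^2L^2/K)$, and 2) holds with probability tending to one by Markov's inequality.

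Finally, 3) has limiting probability $1-\exp(-1)>0$. $\square$

Fix such a machine and start it in $q_*$. The source emits $U_t=V_tW_t$, where $V_t$ consists of $L$ fresh fair bits and $W_t$ has density $\varphi(Q_tV_t,\cdot)$. Given the past, the density of $U_t$ on $\{0,1\}^{2L}$ lies in $[\delta,\Lambda]$.

Inequality (7) remains true when $v$ is replaced by a longer uniform word $u$. In particular, for such a word,

$$\frac1{2K}\le\Pr\{qu=r\}\le\frac2K\qquad\text{for all }q,r. \tag{8}$$

The labels guess wrongly with limiting frequency at most

$$\tfrac14+\tfrac12\big(\tfrac\delta2+0.47(1-\delta)\big)=0.486.$$

Staking $0.514$ on the label thus loses at most $h(0.486)<1-1/2000$ per letter. This gives the first claim of Theorem 1.

For later use, apply (8) to a word $U_{t-1}$ followed by a prefix of $U_t$. It shows that the limiting frequency of $q_*$ is at most

$$2\Lambda^2/K\le K^{-0.9}. \tag{9}$$

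### B. A Smaller Machine Cannot Track the Source

Fix a competitor with fewer than $K$ states and a stationary law $m(s,q)$ of $(S_t,Q_t)$. Let $m(s)=\sum_qm(s,q)$. The best probability of guessing $Q_t$ from $S_t$ is

$$\alpha=\sum_s\max_qm(s,q).$$

**Lemma 2:** $\alpha=O(\Lambda^{10}K^{-1/6})$, with an absolute implied constant.

*Proof:* Put $\tau=2K^{-1/6}$. Attach to each $s$ the list

$$\mathcal L_s=\{q:\ m(s,q)>\tau m(s)\},$$

which has at most $1/\tau$ elements.

A *thread* is a sequence of states with $q_{t+1}=q_tU_t$. Since the letters act as permutations, there are $K$ threads and they never meet. One of them is the true thread $(Q_t)$. A thread is *listed* at time $t$ if $q_t\in\mathcal L_{S_t}$. We shall compare the rates at which the true thread enters and leaves the lists.

Let $P^\circ$ be the law under which $S_0$ has distribution $m(s)$ and the words are uniform, mutually independent, and independent of $S_0$. The actual law of $(S_0,U_0,\ldots,U_4)$ has density in $[\delta^5,\Lambda^5]$ with respect to $P^\circ$. Let $a_k(s,q)$ be the probability, for uniform words and $S_0=s$, that the thread with $q_0=q$ is listed at all times $0,\ldots,k$.

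*Step 1: Each state keeps essentially one thread.* At most $(K-1)\tau^{-2}$ ordered pairs lie in a common list. By (7), whatever the past, two distinct threads are both listed at the next time with $P^\circ$-probability at most $2/(K\tau^2)$. Apply $j\le1+\binom j2$ to the number $j$ of threads that remain listed. For every $s$ this gives

$$\sum_qa_1(s,q)\le1+\frac1{K\tau^4}\le2,\qquad \sum_qa_2(s,q)\le1+\frac2{K^2\tau^6}=1+\frac1{32K}. \tag{10}$$

There are at most $K-1$ states $s$, so $\sum_{s,q}a_2(s,q)\le K-\frac12$. Define the deficiency

$$D=\sum_q\big(1-\max_sa_3(s,q)\big).$$

Then

$$D\ \ge\ K-\sum_{s,q}a_3(s,q)\ \ge\ \frac12+\sum_{s,q}\big(a_2(s,q)-a_3(s,q)\big). \tag{11}$$

In particular $D>0$. The missing state is used only to obtain (11).

*Step 2: Few threads begin a long stay.* Let $N_{\rm out}$ count the threads listed at times $0,\ldots,4$ but not at 5. Let $N_{\rm in}$ count those listed at $1,\ldots,5$ but not at 0. By stationarity, $EN_{\rm in}=EN_{\rm out}$.

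Under $P^\circ$, the expected number of threads listed at times 0 and 1 is at most 2, by (10). Each of them moves to a given state $r$ at time 2 with conditional probability at most $2/K$. From there, it is listed at $2,3,4$ but not at 5 with probability at most $\sum_s(a_2(s,r)-a_3(s,r))$. Thus (11) gives $E^\circ N_{\rm out}\le4D/K$. Changing measure twice, we obtain

$$E^\circ N_{\rm in}\le\delta^{-5}EN_{\rm in}=\delta^{-5}EN_{\rm out}\le4\delta^{-5}\Lambda^5D/K. \tag{12}$$

*Step 3: The true thread.* Let $\rho$ be the probability that the true thread is listed at $1,\ldots,5$ but not at 0. By stationarity, $\rho$ is also the probability that it is listed at $0,\ldots,4$ but not at 5.

For $q\notin\mathcal L_s$ we have $m(s,q)\le\tau m(s)$. Given $(S_0,Q_0)$, the next five words have density at most $\Lambda^5$. Summing over the unlisted pairs $(s,q)$ gives

$$\rho\le\tau\Lambda^5E^\circ N_{\rm in}\le4\tau\delta^{-5}\Lambda^{10}D/K. \tag{13}$$

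Let $\beta$ be the probability that the true thread is listed at $0,\ldots,4$, and condition on any such history. If $U_4,\ldots,U_7$ were uniform, then by (8) the thread would be unlisted at one of the times $5,\ldots,8$ with probability at least

$$\sum_r\frac1{2K}\big(1-\max_sa_3(s,r)\big)=\frac D{2K}.$$

The actual conditional probability is at least $\delta^4D/(2K)$. The first such time is preceded by five listed times and has four possible values. Hence

$$\beta\,\delta^4D/(2K)\le4\rho. \tag{14}$$

The positive number $D$ cancels between (13) and (14), leaving $\beta\le32\tau\delta^{-9}\Lambda^{10}$.

*Step 4: Guessing.* Let $\hat q(s)$ maximize $m(s,q)$, and let $0\le i\le4$. Given $S_i$ and the words read between times $i$ and 4, exactly one value of $Q_i$ leads to $Q_4=\hat q(S_4)$. Therefore

$$\Pr\{Q_4=\hat q(S_4),\ Q_i\notin\mathcal L_{S_i}\}\le\tau\Lambda^4.$$

It follows that $\alpha\le\beta+5\tau\Lambda^4$. $\square$

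### C. The Gain of the Smaller Machine

*Proof of Theorem 1:* It remains to bound (5). The expected gain on the fair bits $V_0$ is at most zero.

Given $(S_0,V_0)=(s,v)$, the word $W_0$ has density $\sum_q\mu_s(q)\varphi(qv,\cdot)$, where $\mu_s(q)=m(s,q)/m(s)$. The bets on $W_0$ are determined by $s$, $v$ and the earlier letters of $W_0$. Their expected gain is therefore at most the relative entropy of this law from the uniform law. That in turn is at most $\chi^2/\ln2$, where

$$\chi^2=\sum_{q,q'}\mu_s(q)\mu_s(q')\,\Gamma(qv,q'v),\qquad \Gamma(r,r')=E_w[\varphi(r,w)\varphi(r',w)]-1.$$

We have $|\Gamma|\le\Lambda$ and $\Gamma(r,r)\ge0$. Part 2) of Lemma 1 gives $\sum_{r,r'}\Gamma(r,r')\le K^{3/2}$. By (7), for $q\ne q'$,

$$E_v\Gamma(qv,q'v)\le2K^{-1/2}+\Lambda K^{-1/6}.$$

After averaging over $s$, the terms with $q=q'$ contribute at most $\Lambda\alpha$. By Lemma 2, the expected gain per word is thus

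$$O(\Lambda^{11}K^{-1/6})=O(K^{-1/72}).$$

The word length $2L$ tends to infinity, so (5) is at most $K^{-1/72}$ for large $K$. $\square$

Only the exponent in this bound can be improved. The following observation uses the comparison of finite state machines with Markov machines from [14].

**Theorem 2:** Suppose that $H^K(x)\le1-r$ with $r>0$, and let $k=\lfloor(2/r)\log 2K\rfloor$. Then

$$H^{k+1}(x)\le1-\tfrac r2(2K)^{-2/r}.$$

*Proof:* Take the best $K$-state machine for $x_1^n$. Let $X_1^{k+1}$ be the letters that follow a uniformly chosen position $i$. Their law is shift invariant up to $o(1)$ as $n\to\infty$. Conditioning on $(s_i,x_i)$ gives

$$(k+1)H(X_{k+1}\mid X_1^k)\le H(X_1^{k+1})+o(1)\le\log2K+(k+1)(1-r)+o(1).$$

Bets based on the last $k$ letters therefore gain at least $r/2-o(1)$ per letter. Some context contributes a fraction at least $2^{-k}$ of this gain. The string matching machine for that context has $k+1$ states, and it can bet evenly elsewhere. $\square$

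## IV. GAMBLING WITH A FRACTION OF THE STATES MISSING

**Theorem 3:** For every $\epsilon\in(0,1)$ and every $K\ge K_0(\epsilon)$ there is a binary sequence $y$ such that, with $M=\lfloor(1-\epsilon)K\rfloor$,

$$H^K(y)\le\epsilon,\qquad\lim_{n\to\infty}H^M(y_1^n)\ge1-\epsilon.$$

The source is now nearly deterministic, and the changes of measure in Lemma 2 would cost too much. We show instead that a successful competitor, together with a small sample of the transitions of the source, describes almost all the other transitions. A machine with $M$ states is too small to do this.

Notation in this section is independent of Section III, and implied constants may depend on $\epsilon$.

### A. The Source and a Sample of Its Transitions

Fix the constants

$$\theta=\frac\epsilon{16},\qquad k=\Big\lceil\frac{20}{\theta\epsilon}\Big\rceil,\qquad\eta=\frac\theta{k+1},\qquad d=\Big\lceil\frac{100}{\epsilon\eta^2}\Big\rceil.$$

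Let $w$ be a multiple of $d$ with $d/w\le\epsilon/4$ and $h(2/(w+1))<\epsilon$. Put

$$N=\lfloor(K-1)/w\rfloor,\qquad t_0=\lceil2\log\log N\rceil,\qquad t=\lceil2t_0/\theta\rceil.$$

Choose permutations $\pi_1,\ldots,\pi_w$ of $\{1,\ldots,N\}$ and words $z_1,\ldots,z_N\in\{0,1\}^w$, all independently and uniformly. The machine has an initial state $q_*$ and $N$ *cells*. Cell $c$ consists of the states $(c,1),\ldots,(c,w)$. The transitions are as follows.

- From $(c,i)$, the letter $z_{c,i}$ leads to $(c,i+1)$, or to $q_*$ if $i=w$.
- From $(c,i)$, the opposite letter leads to $(\pi_i(c),1)$. We call this transition the *exit* $(c,i)$.
- From $q_*$, the letter 0 leads to $q_*$ and the letter 1 leads to $(1,1)$.

The source first emits a 1. Afterwards, on entering cell $c$, it chooses $i$ uniformly from $\{1,\ldots,w\}$ and emits

$$u(c,i)=z_{c,1}\cdots z_{c,i-1}\,\overline{z_{c,i}}.$$

Let $C_j$ be the cell in which the word $U_j$ is emitted. The source never returns to $q_*$. Guessing $z_{c,i}$ in state $(c,i)$ makes one error per word, and the mean word length is $(w+1)/2$. Thus $H^K\le h(2/(w+1))<\epsilon$ almost surely.

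For the analysis, divide $\{1,\ldots,w\}$ into $d$ equal intervals. In each cell, *sample* one exit uniformly from each interval, independently of everything else.

A *route* from $c$ is a sequence of $t$ successive exits starting in $c$. It spells a word of length at most $wt$. For a set $Z$ of words of length at most $wt$, let $p(Z,c)$ be the fraction of the $w^t$ routes from $c$ that spell a word of $Z$. Let $\tilde p(Z,c)$ be the same fraction among the $d^t$ routes that use only sampled exits.

Call $Z$ *thin* if it contains at most a fraction $2^{-\theta wt}$ of the words of each length. Call $c$ *free* if distinct exit sequences from $c$, of lengths $0,\ldots,t$, end in distinct cells.

**Lemma 3:** There is $\lambda=(\log N)^{O(1)}$ such that the following hold with probability tending to one.

1. The transition operator of $(C_j)$ has $\|P\|_0\le1/2$.
2. At most $\lambda$ cells are not free.
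3. For every thin $Z$, at most $\lambda$ cells satisfy $\tilde p(Z,c)\ge\eta/2$.

*Proof:* Part 1) follows from (6), since $w>16$.

Let $T=w^{t+1}$. This bounds the size of the *neighborhood* of a cell, meaning the set of cells reachable from it by at most $t$ exits. Exposing exits one at a time shows that a given cell fails to be free with probability $O(T^2/N)$. So with probability tending to one, at most $T^2\log N$ cells are not free.

For 3), fix the permutations and the sample. Let $c$ be free and $Z$ thin, and condition on the words $z_{c'}$ of the cells at depth less than $t_0$ from $c$. Then $\tilde p(Z,c)$ is an average of $d^{t_0}$ variables in $[0,1]$, one for each sampled sequence of $t_0$ exits. These variables are independent because they involve disjoint sets of cells.

Each route spells a fixed prefix of length at most $wt_0$, followed by a fixed number of fair bits. Each variable therefore has mean at most $2^{wt_0-\theta wt}\le2^{-wt_0}\le\eta/4$. Since $d^{t_0}\ge(\log N)^2$, Hoeffding's inequality gives, for large $N$,

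$$\Pr\{\tilde p(Z,c)\ge\eta/2\}\le\exp(-\eta^2d^{t_0}/8)\le N^{-2}. \tag{15}$$

The events in (15) are independent for cells with disjoint neighborhoods. There are at most $2^b$ sets $Z$, where $b=2^{wt+1}$. The probability that, for some thin $Z$, the event occurs at $b$ free cells with pairwise disjoint neighborhoods is thus at most $2^bN^bN^{-2b}=o(1)$.

Since the $\pi_i$ are permutations, each neighborhood meets the neighborhoods of at most $T^2$ cells. Greedy selection now gives 2) and 3) with $\lambda=T^2(b+\log N)$. This is $(\log N)^{O(1)}$ because $t=O(\log\log N)$. $\square$

### B. A Successful Gambler Follows Most Exits

Call $(\pi,z)$ *beaten* if (5) exceeds $\epsilon$ for some machine with at most $M$ states, all reachable from its initial state, and some stationary law. By Section II-A, it suffices to find a pair that is not beaten.

Suppose that $(\pi,z)$ is beaten. Round the wagers to a finite subset of $(0,1)$, depending only on $\epsilon$, so that each stake keeps at least a fraction $2^{-\epsilon/2}$ of its value. The resulting *rounded gambler* has expected gain at least $\epsilon w/4=4\theta w$ per word.

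Up to renaming of states, the number of rounded gamblers is at most

$$K^M2^{O(K)}. \tag{16}$$

To see this, number the $M'\le M$ states in breadth-first order and mark the $M'-1$ transitions that discover a new state. It remains to specify the targets of the other $M'+1$ transitions and the $2M'$ wagers.

For a rounded gambler, let $Z_s$ be the set of words of length at most $wt$ on which it gains at least $\theta wt$, when it starts in $s$ and bets evenly on the first letter. Under fair bits the capital has mean one, so $Z_s$ is thin. Put

$$R=\{(s,c):\ p(Z_s,c)\ge\eta\}.$$

The exit $(c,i)$ is *followed* if there is a state $s$, called a witness, with

$$(s,c)\in R\quad\text{and}\quad\big(s\,u(c,i),\ \pi_i(c)\big)\in R. \tag{17}$$

**Lemma 4:** Suppose that $K$ is large and $\|P\|_0\le1/2$. A rounded gambler whose stationary expected gain is at least $4\theta w$ per word follows all but a fraction $\epsilon/4$ of the exits.

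*Proof:* Let $G_j$ be the gain on $U_j\cdots U_{j+t-1}$. Since $EG_0\ge4\theta wt$ and $G_0\le wt$,

$$\Pr\{G_0\ge2\theta wt\}\ge2\theta.$$

The wagers are bounded away from 0 and 1, so $|G_j-G_0|=O(1)$ for $0\le j\le k$. Betting evenly on the first letter costs at most one bit. As $t\to\infty$, the event $G_0\ge2\theta wt$ therefore implies

$$U_j\cdots U_{j+t-1}\in Z_{S_j}\qquad(0\le j\le k).$$

For each $j$, the probability that this membership holds while $(S_j,C_j)\notin R$ is at most $\eta$. Hence, with probability at least $2\theta-(k+1)\eta=\theta$, all $k+1$ pairs lie in $R$. In that case the first $k$ exits taken are all followed.

Let $\xi$ be the fraction of exits that are not followed, and assume $\xi>0$. Let $Y_j$ indicate that the exit taken from $C_j$ is one of them. The stationary law of $C_j$ is uniform, so $EY_j=\xi$.

For $j<j'$, the functions $E[Y_j\mid C_{j+1}]$ and $E[Y_{j'}\mid C_{j'}]$ have variance at most $\xi$. The Markov property gives

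$$\operatorname{Cov}(Y_j,Y_{j'})\le2^{-(j'-j-1)}\xi.$$

Thus $\sum_{j<k}Y_j$ has mean $k\xi$ and variance at most $5k\xi$. By Chebyshev's inequality it vanishes with probability at most $5/(k\xi)$. Therefore $\xi\le5/(k\theta)\le\epsilon/4$. $\square$

### C. Describing the Permutations

*Proof of Theorem 3:* For a rounded gambler put

$$\tilde R=\{(s,c):\ \tilde p(Z_s,c)\ge\eta/2\}.$$

Call an exit *visible* if (17) holds for some $s$ with $\tilde R$ in place of $R$. Let $\mathcal E$ be the event that part 3) of Lemma 3 holds and that, for some rounded gambler, at most a fraction $\epsilon/2$ of the exits is invisible.

We first show that

$$\Pr\{(\pi,z)\text{ is beaten}\}\le2\Pr(\mathcal E)+o(1). \tag{18}$$

Fix a beaten pair satisfying parts 1) and 2) of Lemma 3. Before drawing the sample, fix a successful rounded gambler and a witness for each exit that it follows.

If $c$ is free, each route from $c$ is sampled with probability $(d/w)^t$, so $E\tilde p(Z_s,c)=p(Z_s,c)$. Grouping routes by the interval of their first exit expresses $\tilde p(Z_s,c)$ as an average of $d$ independent variables in $[0,1]$. Its variance is at most $1/(4d)$. Consequently, for $(s,c)\in R$ with $c$ free,

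$$\Pr\{(s,c)\notin\tilde R\}\le\frac1{d\eta^2}\le\frac\epsilon{100}.$$

Consider the exits that are followed, join two free cells, and are invisible. Their expected fraction is at most $\epsilon/50$, so with probability at least $1/2$ their fraction is at most $\epsilon/25$. By Lemma 4, the total invisible fraction is then at most

$$\epsilon/4+\epsilon/25+2\lambda/N\le\epsilon/2.$$

Together with Lemma 3, this proves (18).

Now fix $z$ and the sample. Every $\pi$ for which $\mathcal E$ holds is determined by the following data.

1. The gambler. By (16) there are at most $K^M2^{O(K)}$ choices.
2. The destinations of the sampled exits, with at most $N^{dN}\le K^{\epsilon K/4}$ choices. Items 1 and 2 determine $\tilde R$.
3. The set of invisible exits and their destinations, with at most $2^KK^{\epsilon K/2}$ choices.
4. For each visible exit $(c,i)$, a witness $s$, and then the destination among the at most $\lambda$ cells that $\tilde R$ pairs with $s\,u(c,i)$.

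To count the choices in item 4, let $r_c$ be the number of states that $\tilde R$ pairs with $c$. Then $\sum_cr_c\le M\lambda$. By the inequality of arithmetic and geometric means, the number of choices is at most

$$\prod_c(1+\lambda r_c)^w\le(1+\lambda^2M/N)^{wN}=2^{O(K\log\log K)}.$$

In all, $\mathcal E$ holds for at most $K^{(1-\epsilon/4+o(1))K}$ values of $\pi$, out of $(N!)^w=K^{(1-o(1))K}$ equally likely values. Hence $\Pr(\mathcal E)\to0$, and by (18) most pairs $(\pi,z)$ are not beaten. $\square$

## V. FINITE STATE COMPLEXITY PROFILES

The sequences above each have one abrupt drop in complexity. They can be combined into a single sequence with drops at prescribed places.

**Theorem 4:** Let $\psi:\{1,2,\ldots\}\to[0,1]$ be nonincreasing.

a) Suppose that $\psi(K)\ge(1-\frac1{2000})\psi(1)$ for all $K$. Then there is a binary sequence $x$ with

$$|H^K(x)-\psi(K)|\le K^{-1/72}\qquad\text{for all }K\ge K_1.$$

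b) For arbitrary $\psi$ and every $\epsilon\in(0,1)$, there is a binary sequence $x$ with

$$\psi(K)-\epsilon\le H^K(x)\le\psi(\lfloor(1-\epsilon)K\rfloor)+\epsilon\qquad\text{for all }K\ge K_1(\epsilon).$$

The thresholds $K_1$ and $K_1(\epsilon)$ do not depend on $\psi$.

*Proof:* For every large $j$, say $j\ge j_0$, let $y^j$ and $A_j$ be the sequence and machine constructed for $j$ states. We use Theorem 1 for a) and Theorem 3 for b). Put $j^-=j-1$ in case a) and $j^-=\lfloor(1-\epsilon)j\rfloor$ in case b).

Every large integer equals $j^-$ for some $j$. In both cases the initial state $q_*$ of $A_j$ is fixed by 0, and it is reachable from every state in at most $j$ steps.

Build $x$ in epochs $\nu=1,2,\ldots$. Give epoch $\nu$ a type $j$ with $j_0\le j\le j_0+\nu$, so that every type occurs infinitely often. An epoch of type $j$ appends four pieces.

1. A word of length at most $j$ that brings $A_j$, run from the start of $x$, to $q_*$.
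2. A run of zeros, $\nu$ times as long as $j$ plus the length of everything before it.
3. A prefix of $y^j$, whose share of the resulting string is within $1/\nu$ of $\psi(j^-)$.
4. A word of length at most $j$ that returns $A_j$ to $q_*$, followed by a run of zeros $\nu$ times as long as everything before it.

*Lower bounds.* Let $K=j^-$. Let $n$ be the end of piece 3 in an epoch of type $j$, and let $l$ be the length of that piece. Losses are nonnegative, so

$$nH^K(x_1^n)\ge l\,H^K\big((y^j)_1^l\big).$$

Letting the epoch tend to infinity gives $H^K(x)\ge\psi(K)(1-K^{-1/72})$ in case a), and $H^K(x)\ge\psi(K)(1-\epsilon)$ in case b).

*Upper bounds.* Fix a large $K$ and let $n\to\infty$. By (2), the machine may depend on $n$.

If $n$ lies in piece 1 or 2, then $x_1^n$ contains $o(n)$ ones and $H^1(x_1^n)=o(1)$. Otherwise, apart from $o(n)$ letters, $x_1^n$ consists of at most two runs of zeros and a prefix of $y^j$ of length at most $(\psi(j^-)+o(1))n$. For machines with at most $K$ states, the exceptional letters change the empirical entropy by $o(1)$.

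We use a counter with $m\ge2$ states that records the number of trailing zeros, up to $m-1$. When the counter is full, we stake $1-1/m$ on 0. At most a fraction $1/m+o(1)$ of all letters are ones that follow a full counter. These bets therefore contribute at most $\gamma(m)+o(1)$ to the loss per letter, where $\gamma(m)=(2+\log m)/m$.

Suppose first that $j>K$. Use the counter with $m=K$, and bet evenly when it is not full. The loss per letter is at most $\psi(j^-)+\gamma(K)+o(1)$. This suffices, since $j^-\ge K$ in case a) and $j^-\ge\lfloor(1-\epsilon)K\rfloor$ in case b).

Next suppose that $j\le K$, in case b). The machine $A_j$ stays in $q_*$ on the runs of zeros and never returns there on $y^j$. Its empirical entropy is at most $\epsilon+o(1)$.

Finally suppose that $j\le K$, in case a). On the prefix of $y^j$, the bets of $A_j$ contribute at most

$$(1-\tfrac1{2000})\psi(1)+o(1)\le\psi(K)+o(1)$$

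to the loss per letter of $x_1^n$. The runs of zeros are handled in one of two ways.

- If $j\le\sqrt K$, run $A_j$ together with a counter of $\lfloor\sqrt K\rfloor$ states that overrides the bet when full. This adds at most $\gamma(\lfloor\sqrt K\rfloor)+o(1)$.
- If $j>\sqrt K$, change the bet in $q_*$ to a stake of $1-1/j$ on 0. By (9), this adds at most $2/j+j^{-0.9}\log j+o(1)$.

Apart from the $o(1)$ terms, both additions are $O(K^{-0.4})$, which is less than $K^{-1/72}$ for large $K$. $\square$

## VI. SUMMARY AND CONCLUSION

The monotonicity of the $K$-state complexity in [1] cannot be strengthened to a law of gradual change. For large $K$, one state can separate a constant growth rate from a polynomially small one, and by Theorem 2 a superpolynomially small one is impossible. An arbitrarily small fixed fraction of the states can separate almost no growth from almost doubling at every bet. Within the tolerances of Theorem 4, every monotone profile occurs.

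The same examples apply to prediction. On the sequence of Theorem 1, $K$ states guess at least $51.4$ percent of the letters correctly. By [1, Theorem 8], $K-1$ states guess at most a fraction $\frac12+O(K^{-1/144})$. On the sequence of Theorem 3, $K$ states guess a fraction at least $1-\epsilon/2$, while $(1-\epsilon)K$ states guess at most $\frac12+O(\sqrt\epsilon)$.

The constructions are probabilistic and require very large $K$, and the constants $1/2000$ and $1/72$ have not been optimized. We have not proved that a single state can be worth almost the entire bit. Whether $\sup_x[H^{K-1}(x)-H^K(x)]$ tends to one remains open.
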